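# Nishimori meets Ihara: a sharp cycle-counting criterion for the paramagnetic Bethe approximation on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the random bond Ising model with i.i.d. couplings of Nishimori type on an arbitrary sequence of finite simple graphs. Let $c_*$ be the exponential growth rate of the number of cycles, which always exists along a subsequence. We prove that the total error of the Bethe free energy at the paramagnetic point is bounded in probability below the first inverse temperature at which $c_*\mathbb E[\operatorname{th}(\beta J)]$ or $c_*\mathbb E[\operatorname{th}^2(\beta J)]$ reaches one. Unless both reach one together, we prove that the error diverges just beyond it. The key result is that, on every weighted graph, the Ihara zeta function locates the appearance of cycles in bond percolation up to a factor $1+\varepsilon$. When the girth diverges, $c_*$ can therefore be read from the determinant of the Bethe-Hessian matrix. As an application, we obtain the exact maximum-likelihood threshold of cycle codes of diverging girth on the binary symmetric, Gaussian and erasure channels.

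**Keywords**: Random bond Ising model, Bethe approximation, Non-backtracking matrix, Percolation, Cycle codes.

## 1 Introduction

### 1.1 From Erdős–Rényi graphs ...

Dall'Amico, Couillet and Tremblay [1] study the random bond Ising model (RBIM) on an Erdős–Rényi graph of mean degree $c$. Their couplings have a law of the form $p_0(|x|)e^{\beta_{\rm N}x}$, where $\beta_{\rm N}$ is the *Nishimori temperature* [2]. According to the cavity method, the paramagnetic phase ends at the smaller of the ferromagnetic and spin glass inverse temperatures, given by
$$c\,\mathbb E[\operatorname{th}(\beta_{\rm F}J)]=1,\qquad c\,\mathbb E[\operatorname{th}^2(\beta_{\rm SG}J)]=1. \tag{1}$$
In [1], both transitions are read from the *Bethe-Hessian*, which is the Hessian of the Bethe free energy at the paramagnetic point.

### 1.2 ... to arbitrary graphs

The Bethe free energy and its Hessian make sense on any graph. *Is the boundary (1) specific to random graphs, or can the Bethe-Hessian tell on other graphs too when the paramagnetic free energy is right?*

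There is reason for doubt. The determinant of the Bethe-Hessian is essentially the inverse Ihara zeta function [3], a generating function of closed walks. It is thus a first moment, and first moments can be dominated by rare configurations. An arbitrary graph has no regularity or expansion to exclude this.

Earlier rigorous results either assume such structure or go in one direction only. Cycle expansions give the high-temperature fluctuations of the Sherrington–Kirkpatrick model [4], and the high-temperature phase with symmetric couplings on random graphs is treated in [5]. On arbitrary graphs, the zeta function bounds the ferromagnetic partition function from above [6], and percolation bounds Nishimori correlations from above [7, 8]. Conversely, covering trees show that cycles appear in percolation above a value determined by the mean degree [9, 10]. That value is in general not the threshold.

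### 1.3 Our contribution: relating Nishimori to Ihara

We measure the total error of the Bethe free energy, without dividing by the number of nodes. Our contributions are:

i) a proof that the first moment is sharp, up to a factor $1+\varepsilon$ in the edge probabilities, for the appearance of cycles in percolation on every weighted graph (Theorem 1);

ii) a proof that the error is bounded up to the boundary (1), with $c$ replaced by the growth rate $c_*$ of the number of cycles, and diverges just beyond it whenever $\beta_{\rm F}\ne\beta_{\rm SG}$ (Theorem 2). For diverging girth, the Bethe-Hessian determines $c_*$ (Corollary 1);

iii) the exact decoding threshold of cycle codes of diverging girth, in terms of the same $c_*$ (Theorem 3).

Section 2 sets up the model. Section 3 states and proves the main results, up to a second moment estimate established in the appendices. Section 4 treats cycle codes, and Section 5 lists what remains open.

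**Notation**: Graphs $\mathcal G(\mathcal V,\mathcal E)$ are finite and simple. Cycles are simple and are identified with their edge sets. An edge set is *even* if it meets each node an even number of times. For edge weights $q$ we write $q^S=\prod_{e\in S}q_e$, with multiplicities if $S$ is a walk, and a scalar stands for constant weights. The percolation $\Gamma_q$ keeps each edge $e$ independently with probability $q_e$. We set
$$\pi(q)=\mathbb P(\Gamma_q\text{ contains a cycle}),\qquad \Phi(q)=\sum_{C\text{ cycle}}q^C .$$
An *ear* of a cycle $C$ is a path between two distinct nodes of $C$ that has no other node and no edge in $C$.

## 2 Basic properties of the random bond Ising model

### 2.1 The error of the Bethe approximation

**Definition 1 (Couplings).** The $J_e$ are i.i.d. with a fixed law $P$ such that $P(\{0\})=0$ and $P(-dx)=e^{-2\beta_{\rm N}x}P(dx)$, for some $\beta_{\rm N}\in[0,\infty)$.

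For $\beta>0$, let $Z=\sum_{\boldsymbol s\in\{\pm1\}^{\mathcal V}}\exp(\beta\sum_{(ij)\in\mathcal E}J_{ij}s_is_j)$. The Bethe approximation at the paramagnetic point is $Z^{\rm Bethe}=2^{|\mathcal V|}\prod_e\operatorname{ch}(\beta J_e)$. We study
$$\Delta=\log Z-\log Z^{\rm Bethe}.$$

Put $y_e=\operatorname{sign}J_e$, $t_e=\operatorname{th}(\beta|J_e|)$ and $\theta_e=\operatorname{th}(\beta_{\rm N}|J_e|)$. Given the amplitudes $|J_e|$, the signs are independent with means $\theta_e$. Hence
$$a(\beta):=\mathbb E[\operatorname{th}(\beta J)]=\mathbb E[t_e\theta_e],\qquad b(\beta):=\mathbb E[\operatorname{th}^2(\beta J)]=\mathbb E[t_e^2],$$
and $a(\beta)-b(\beta)$ has the sign of $\beta_{\rm N}-\beta$.

For $u\in[0,1)^{\mathcal E}$, define
$$\Xi_u(y)=2^{-|\mathcal V|}\sum_{\boldsymbol s}\prod_{(ij)\in\mathcal E}(1+u_{ij}y_{ij}s_is_j)=\sum_{F\text{ even}}u^Fy^F .$$
Then $e^\Delta=\Xi_t(y)$.

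### 2.2 Relevant properties at and above the Nishimori line

Let $\mathbb P_0$ be the law under which the amplitudes are unchanged and the signs are independent and uniform. Draw independent signs with means $u_e$ and apply a uniformly random *gauge transformation* $y_{ij}\mapsto y_{ij}s_is_j$. The result has density $\Xi_u$ with respect to uniform signs. So, for gauge-invariant $f$,
$$\mathbb E[f]=\mathbb E_0[\Xi_\theta f]. \tag{2}$$

**Property 1.** *We have $\mathbb E[e^\Delta]\le e^{\Phi(a(\beta))}$, $\mathbb E_0[\Xi_t]=1$ and $\mathbb E_0[\Xi_t^2]\le e^{\Phi(b(\beta))}$.*

*Proof.* The three expectations equal $\sum_{F\text{ even}}x^{|F|}$ with $x=a(\beta)$, $0$ and $b(\beta)$ respectively. An even set is an edge-disjoint union of cycles, so this sum is at most $\prod_C(1+x^{|C|})$. ∎

The next property compares a model above the Nishimori line with another model lying on its own Nishimori line.

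**Property 2.** *Let $\beta\le\beta_{\rm N}$ and $u_e=\sqrt{t_e\theta_e}$. For every convex $\psi:(0,\infty)\to[0,\infty)$,*
$$\mathbb E[\psi(e^\Delta)]\le\mathbb E_0[\Xi_u\,\psi(\Xi_u)].$$

*Proof.* Fix the amplitudes. Let $Tf(y)$ be the average of $f((y_e\xi_e)_e)$ over independent signs $\xi_e$ with means $\sqrt{t_e/\theta_e}\le1$. The operator $T$ is self-adjoint for uniform signs, and $T\Xi_\theta=\Xi_u$, $T\Xi_u=\Xi_t$. By (2) and Jensen's inequality,
$$\mathbb E[\psi(\Xi_t)]=\mathbb E_0[\Xi_\theta\,\psi(T\Xi_u)]\le\mathbb E_0[\Xi_\theta\,T\psi(\Xi_u)]=\mathbb E_0[\Xi_u\,\psi(\Xi_u)].\qquad∎$$

## 3 A relation between cycle counts and the Bethe free energy

### 3.1 Preliminaries

**Definition 2 (Growth rate).** A sequence $(\mathcal G_n)$ has *growth rate* $c_*\in[1,\infty]$ if, for every scalar $q\in(0,1)$,
$$qc_*<1\ \Rightarrow\ \sup_n\Phi_n(q)<\infty,\qquad qc_*>1\ \Rightarrow\ \Phi_n(q)\to\infty .$$

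Every sequence has a subsequence with a growth rate: extract one along which $\Phi_n(q)$ converges in $[0,\infty]$ for all rational $q$.

If $qc_*<1$, the number of cycles of any fixed length is bounded. Comparison with a slightly larger $q$ also gives
$$\lim_{g\to\infty}\ \sup_n\sum_{|C|>g}q^{|C|}=0. \tag{3}$$

For weights $q\in[0,1)^{\mathcal E}$, set to zero on non-edges, the *non-backtracking* matrix (indexed by directed edges) and the *Bethe-Hessian* matrix are
$$(B_q)_{(ij),(k\ell)}=\delta_{jk}(1-\delta_{i\ell})q_{k\ell},\qquad (H_q)_{ij}=\delta_{ij}\Big(1+\sum_{k}\frac{q_{ik}^2}{1-q_{ik}^2}\Big)-\frac{q_{ij}}{1-q_{ij}^2}.$$
Half the logarithm of the Ihara zeta function is
$$K(q)=\sum_{\ell\ge1}\frac{\operatorname{tr}B_q^\ell}{2\ell}.$$
It is infinite if the spectral radius $\rho(B_q)$ is at least one. Otherwise $H_q$ is positive definite, and the Watanabe–Fukumizu formula [3] gives
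$$e^{-2K(q)}=\det(I-B_q)=\det H_q\prod_e(1-q_e^2).$$
A union bound and a count of closed walks show that $\pi(q)\le\Phi(q)\le K(q)$.

### 3.2 Main results

The first theorem reverses these inequalities.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\kappa_\varepsilon>0$ such that, for every graph and every $q\in[0,1]^{\mathcal E}$,*
$$\pi(q)\ \ge\ \kappa_\varepsilon\min\{1,\ K((1-\varepsilon)q)\}.$$

**Corollary 1.** *Let $(\mathcal G_n)$ have diverging girth and growth rate $c_*$, and let $q\in(0,1)$. Then $K_n(q)\to0$ if $qc_*<1$, and $K_n(q)\to\infty$ if $qc_*>1$.*

*Proof.* If $q<q'<1/c_*$, then $\pi_n(q')\le\Phi_n(q')\to0$ by (3), and Theorem 1 applies. The second claim follows from $K\ge\Phi$. ∎

**Theorem 2.** *Let $(\mathcal G_n)$ have growth rate $c_*$, let the couplings follow Definition 1, and fix $\beta>0$. Use the convention $\infty\cdot0=0$.*

1. *If $c_*a(\beta)<1$ and $c_*b(\beta)<1$, then $\Delta_n$ is bounded in probability. If moreover the girth diverges, then $\Delta_n\to0$ in probability.*
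2. *If $c_*a(\beta)>1$ and $\beta\le\beta_{\rm N}$, then $\Delta_n\to+\infty$ in probability.*
3. *If $c_*b(\beta_{\rm N})<1<c_*b(\beta)$, then $\Delta_n\to-\infty$ in probability.*

For $1<c_*<\infty$, define $\beta_{\rm F}$ and $\beta_{\rm SG}$ by (1) with $c=c_*$, taking $\infty$ when there is no solution. The theorem then reads as follows.

- If $\beta_{\rm N}>\beta_{\rm SG}$, the error is bounded for $\beta<\beta_{\rm F}$ and tends to $+\infty$ on $(\beta_{\rm F},\beta_{\rm N}]$.
- If $\beta_{\rm N}<\beta_{\rm SG}$, the error is bounded for $\beta<\beta_{\rm SG}$ and tends to $-\infty$ on $(\beta_{\rm SG},\infty)$.

The two branches meet on the Nishimori line. The graph enters only through $c_*$, which is the same for all coupling laws.

**Remark 1 (Erdős–Rényi graphs).** For mean degree $c>1$, we have $\mathbb E\Phi_n(q)\le\sum_\ell(cq)^\ell$, which is finite if $cq<1$. If $cq>1$, then $\Gamma_q$ is a supercritical Erdős–Rényi graph. Its number of cycles diverges in probability, and hence so does $\Phi_n(q)$. Using Skorokhod coupling along subsequences, Theorem 2 holds with $c_*=c$, which recovers (1).

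**Remark 2 (The spectral radius is not enough).** Let $\rho_n$ be the spectral radius of the unweighted non-backtracking matrix. For diverging girth, Corollary 1 gives $c_*\ge\limsup\rho_n$, and this can be strict. A vertex-transitive $d$-regular graph ($d\ge3$) of girth $g\sim\alpha\log_{d-1}|\mathcal V|$ has at least $|\mathcal V|/g$ shortest cycles. If $\alpha<1$, then $c_*\ge(d-1)^{1/\alpha}>\rho_n$.

### 3.3 Proof of Theorem 1

Let $W^\ell_{ij}(p)$ be the total $p$-weight of the non-backtracking walks of length $\ell$ from $i$ to $j$. The first step combines the covering tree, as in [9, 10], with a second moment computation on trees, as in [11].

**Lemma 1.** *Let $0<s<1$. If $\pi(q)<(1-s)^4$, then $W^\ell_{ij}(s^2q)\le1$ for all $i,j,\ell$.*

*Proof.* Put $p=s^2q$, and suppose that $M=W^\ell_{ij}(p)>1$ with $\ell$ minimal. Consider the tree of non-backtracking walks from $i$ of length at most $\ell$. Keep the trivial walk, and keep each extension of a kept walk along an edge $e$ independently with probability $sq_e$. Let $N$ count the kept walks of length $\ell$ that end at $j$. Then $X=s^\ell N$ has mean $M$.

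Split $\mathbb EX^2$ according to the longest common prefix $\gamma$ of two walks. If $M_\gamma$ is the $p$-weight of the continuations of $\gamma$ that end at $j$ at time $\ell$, then
$$\mathbb EX^2\le\sum_{k=0}^\ell s^k\sum_{|\gamma|=k}p^\gamma M_\gamma^2 .$$
Here $\sum_{|\gamma|=k}p^\gamma M_\gamma=M$, and $M_\gamma\le1$ for $k\ge1$ by minimality of $\ell$. Hence $\mathbb EX^2\le M^2/(1-s)$. Also $\mathbb E[X;N\ge2]\ge M-s^\ell\ge(1-s)M$. By Cauchy–Schwarz,
$$\mathbb P(N\ge2)\ge(1-s)^3 .$$

Explore the tree one extension at a time, and stop at the first *collision*, when two kept walks end at the same node. A collision occurs whenever $N\ge2$. Until then, each edge of $\mathcal G$ is queried at most twice, once from each end. We may therefore answer first queries with a copy $\xi$ of $\Gamma_{sq}$, and second queries with an independent copy $\xi'$.

A successful second query is always a collision. So the edges kept before the collision form a tree in $\xi$, and the colliding edge closes a cycle with that tree.

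Keep each edge of $\xi'$ with probability $1-s$, obtaining $\xi''$. Then $\xi\cup\xi''$ contains a cycle with probability at least $(1-s)^4$. Its edges are independent with probabilities at most $sq_e+(1-s)sq_e\le q_e$. This contradicts the hypothesis. ∎

Now take $s^4=1-\varepsilon$ and $p=s^3q$. If $\pi(q)\ge(1-s)^4$, there is nothing to prove. Otherwise Lemma 1 gives
$$W^\ell_{ij}(p)\le s^\ell\quad\text{for all }i,j,\ell. \tag{4}$$

**From closed walks to cycles.** Each closed walk counted by $\operatorname{tr}B^\ell$ contains a cycle $C$ as a consecutive subwalk. After a rotation, it consists of $C$, rooted and oriented, followed by a non-backtracking walk from the root to itself. By (4),
$$\operatorname{tr}B_{sp}^\ell\le\ell\sum_{|C|\le\ell}2|C|\,(sp)^C s^{\ell-|C|}.$$
Since $ds^d\le1/(1-s)$ for every $d$, summing over $\ell$ yields
$$K(s^4q)\le\Phi(p)/(1-s)^2. \tag{5}$$

**Most cycles have few ears.** Let $\omega(C)$ be the total $p$-weight of the ears of $C$. A cycle and an ear form a *theta graph*, made of three internally disjoint paths with the same ends. Each theta graph arises in this way three times.

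The two shortest paths of a theta graph form a cycle $D$, and the third has length at least $|D|/2$. So (4) gives
$$\sum_Cp^C\omega(C)\le3\sum_Dp^D\,\frac{|D|^2s^{|D|/2}}{1-s}\le3\lambda\,\Phi(p),\qquad \lambda:=\sup_{d\ge1}\frac{d^2s^{d/2}}{1-s}.$$
Call $C$ *good* if $\omega(C)\le6\lambda$. By Markov's inequality, the number $Y$ of good cycles in $\Gamma_p$ has mean at least $\Phi(p)/2$.

**Second moment.** If $C'$ shares an edge with $C$, then $C'\setminus C$ is an edge-disjoint union of ears of $C$. At most two cycles $C'$ have the same $C'\setminus C$, because their symmetric difference is an even subset of $C$. For good $C$, this gives
$$\sum_{C':\,C'\cap C\ne\emptyset}p^{C'\setminus C}\le2\prod_{\gamma\text{ ear of }C}(1+p^\gamma)\le2e^{6\lambda}.$$
Therefore $\mathbb EY^2\le(\mathbb EY)^2+2e^{6\lambda}\mathbb EY$, and
$$\pi(q)\ge\mathbb P(Y>0)\ge\frac{\Phi(p)}{\Phi(p)+4e^{6\lambda}}.$$
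Together with (5), this proves Theorem 1. ∎

### 3.4 From the first moment to the second

Theorem 1 produces a cycle with constant probability. To make $\Delta_n$ diverge, we need a random cycle that almost never meets an independent copy of itself. For cycles sharing an edge, let $\eta(C,C')$ be the number of ears of $C$ that make up $C'\setminus C$.

**Proposition 1.** *Let $(\mathcal G_n)$ have growth rate $c_*$, and let $q\in(0,1)$ satisfy $qc_*>1$. For all large $n$ there are an integer $L=L_n$, with $L_n\to\infty$, and a probability measure $\mu$ on the cycles of $\mathcal G_n$ of length at most $L$, such that*
$$\mathcal I(\mu):=\sum_{C\cap C'\ne\emptyset}\mu(C)\mu(C')\,q^{-|C\cap C'|}\,e^{L^{1/3}\eta(C,C')}\ \le\ e^{-L^{6/7}}. \tag{6}$$

This is deduced from Theorem 1 in Appendices A and B. The factor involving $\eta$ is needed only in Section 4.

We now average products of signs along a random cycle, as was done along random paths in [12].

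**Lemma 2.** *Let $u_e\in[0,1)$ be a fixed function of $|J_e|$, and suppose that $q=\mathbb E[u_e^2]$ satisfies $qc_*>1$. Then $\mathbb E_0[\Xi_u^{1/2}]\to0$.*

*Proof.* Take $\mu$ from Proposition 1 and consider the gauge-invariant statistic
$$X=\sum_C\mu(C)\,q^{-|C|}u^Cy^C.$$
Under $\mathbb P_0$, it has mean $0$ and variance $\sum_C\mu(C)^2q^{-|C|}\le\mathcal I(\mu)$.

Under $\Xi_u\,d\mathbb P_0$, gauge invariance lets us treat the $u_ey_e$ as i.i.d., with first and second moments both equal to $q$. So $X$ has mean $1$ and variance
$$\sum_{C,C'}\mu(C)\mu(C')\big(q^{-|C\cap C'|}-1\big)\le\mathcal I(\mu).$$
The Cauchy–Schwarz and Chebyshev inequalities then give
$$\mathbb E_0[\Xi_u^{1/2}]\le\mathbb P_0(X>\tfrac12)^{1/2}+\mathbb E_0[\Xi_u;X\le\tfrac12]^{1/2}\le4\,\mathcal I(\mu)^{1/2}\to0.\qquad∎$$

### 3.5 Proof of Theorem 2

**The paramagnetic region.** Let $q=\max\{a(\beta),b(\beta)\}$, and consider any graph with $\Phi(q)\le\delta$.

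If $\beta\le\beta_{\rm N}$, Property 2 with $\psi(x)=1/x$ gives $\mathbb E[e^{-\Delta}]\le1$. By Property 1,
$$\mathbb E[e^\Delta+e^{-\Delta}-2]\le e^\delta-1.$$
If $\beta>\beta_{\rm N}$, then $b(\beta_{\rm N})\le q$. By (2), Property 1 and Cauchy–Schwarz,
$$\mathbb E|e^\Delta-1|=\mathbb E_0[\Xi_\theta|\Xi_t-1|]\le\sqrt{e^\delta(e^\delta-1)}.$$
In both cases, $\Delta\to0$ in probability as $\delta\to0$, uniformly over graphs. With (3), this proves the claim for diverging girth.

In general, use (3) to choose $g$ such that cycles longer than $g$ contribute at most $\delta$ to $\Phi_n(q)$. Delete one edge from each of the boundedly many other cycles. Deleting $e$ changes $\Delta$ by at most $2\beta|J_e|$, since $|\log(1\pm t_e)|\le2\beta|J_e|$. The total change is therefore bounded in probability. As $\delta$ is arbitrary, so is $\Delta_n$.

**The ferromagnetic side.** For $u_e=\sqrt{t_e\theta_e}$, we have $\mathbb E[u_e^2]=a(\beta)$. Property 2 with $\psi(x)=x^{-1/2}$ and Lemma 2 give
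$$\mathbb E[e^{-\Delta_n/2}]\le\mathbb E_0[\Xi_u^{1/2}]\to0.$$

**The spin glass side.** By (2), Cauchy–Schwarz, Property 1 at $\beta_{\rm N}$, and Lemma 2 with $u=t$,
$$\mathbb E[e^{\Delta_n/4}]=\mathbb E_0[\Xi_\theta\,\Xi_t^{1/4}]\le e^{\Phi_n(b(\beta_{\rm N}))/2}\,\mathbb E_0[\Xi_t^{1/2}]^{1/2}\to0.\qquad∎$$

## 4 Application to cycle codes

### 4.1 Decoding and negative cycles

The *cycle code* of $\mathcal G$ consists of its even edge sets. Send the empty set through a binary-input memoryless symmetric channel whose log-likelihood ratio is almost surely finite and non-zero. The binary symmetric and Gaussian channels are examples.

Write the log-likelihood ratio on edge $e$ as $2\beta_{\rm N}J_e$. Channel symmetry then says exactly that $J$ follows Definition 1. A codeword $F$ has relative likelihood $\exp(-2\beta_{\rm N}\sum_{e\in F}J_e)$. So maximum-likelihood decoding succeeds if every cycle has a positive sum of couplings, and fails if some cycle has a negative sum.

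The *Bhattacharyya parameter* of the channel is $z=\mathbb E[e^{-\beta_{\rm N}J}]\in(0,1)$.

### 4.2 The exact threshold

**Theorem 3.** *Let $(\mathcal G_n)$ have diverging girth and growth rate $c_*$. On a channel as above, the block error probability of maximum-likelihood decoding tends to $0$ if $c_*z<1$, and to $1$ if $c_*z>1$. On the erasure channel with erasure probability $z\in(0,1)$, the same holds for the probability that the codeword is not uniquely determined.*

*Proof.* If $c_*z<1$, Markov's inequality and a union bound show that failure has probability at most $\Phi_n(z)$. This tends to $0$ by (3).

Suppose that $c_*z>1$, and take $L$ and $\mu$ from Proposition 1 with $q=z$. On the erasure channel, failure means that the erased set $\Gamma_z$ contains a cycle. The variable $\sum_C\mu(C)z^{-|C|}\mathbf 1\{C\subset\Gamma_z\}$ has mean $1$ and variance at most $\mathcal I(\mu)$, which settles this case.

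For the other channels, let $\tilde P(dx)=z^{-1}e^{-\beta_{\rm N}x}P(dx)$. This law is symmetric and has an exponential moment. Let $\sigma^2$ be its variance, and put $h=\lceil\sqrt L\rceil$ and $M=\sigma\sqrt{8h}$.

Cut each cycle $C$ in the support of $\mu$ into at most $h$ consecutive blocks of at most $h$ edges. Let $A_C$ be the event that, in every block, the sum of the couplings is negative and all initial partial sums lie in $[-M,M]$.

Under $\tilde P$, a block sum is negative with probability at least $1/4$, because the steps are symmetric and non-zero. By Kolmogorov's inequality, the block meets both requirements with probability at least $1/8$. Undoing the change of measure,
$$\mathbb P(A_C)\ge z^{|C|}e^{-\beta_{\rm N}hM}8^{-h}=z^{|C|}e^{-O(L^{3/4})}.$$

On $A_{C'}$, every subpath of $C'$ has sum at most $3M$. If $C$ and $C'$ share an edge, $A_{C'}$ thus forces $\sum_{e\in C'\setminus C}J_e\le3M\eta(C,C')$. This last event is independent of $A_C$, so
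$$\mathbb P(A_C\cap A_{C'})\le\mathbb P(A_C)\,z^{|C'\setminus C|}e^{3\beta_{\rm N}M\eta(C,C')}.$$
For large $L$ we have $3\beta_{\rm N}M\le L^{1/3}$. Hence $\sum_C\mu(C)\mathbf 1_{A_C}/\mathbb P(A_C)$ has mean $1$ and variance at most $e^{O(L^{3/4})}\mathcal I(\mu)\to0$. With probability tending to one, some $A_C$ occurs, and that cycle has a negative sum. ∎

### 4.3 Relation to other results

On the binary symmetric channel, Theorem 3 gives the critical crossover probability
$$p_*=\tfrac12\Big(1-\sqrt{1-c_*^{-2}}\Big).$$
Decreusefond and Zémor [9] bounded the threshold of $d$-regular graphs from above by this expression with $d-1$ in place of $c_*$. Tillich and Zémor [13] attained that bound with certain Ramanujan graphs, and Nelson and van Zwam [14] extended the bound to mean degree $d$. Decoding guarantees for a random high-girth ensemble appear in [15].

Theorem 3 identifies the threshold of each individual sequence, whether or not it is optimal for its rate. The zeta function was known to enumerate the pseudo-codewords of a cycle code [16]. By Corollary 1, it also determines the maximum-likelihood threshold.

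## 5 Conclusion

One number attached to a graph sequence governs the appearance of cycles in percolation, the accuracy of the paramagnetic Bethe free energy, and the decoding of cycle codes. For diverging girth, that number is determined by the Bethe-Hessian.

Three points are left open. Theorem 2 does not treat the boundary itself, nor the region where $\beta>\beta_{\rm N}$ and $c_*b(\beta_{\rm N})\ge1$. It gives divergence of the error but no rate, and a rate of order $|\mathcal V|$ cannot hold in general, since attaching trees leaves $\Delta$ unchanged. Finally, we do not know whether Theorem 1 holds with $\varepsilon=0$ and a universal constant.

## A Many disjoint cycles at one scale

In both appendices, $q\in(0,1)$ is a scalar. Let $N_\ell$ be the expected maximum number of edge-disjoint cycles of length at most $\ell$ in $\Gamma_q$. The proof below doubles the girth in rounds, an idea taken from [17].

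**Lemma 3.** *Let $0<q_0<q$, and let $g$ be an even integer, large enough in terms of $q_0$ and $q$. If $N_\ell\le\exp(\ell^{7/8})$ for all $\ell\ge g$, then $\Phi(q_0)$ is bounded by a constant depending only on $g$, $q_0$ and $q$.*

*Proof.* Write $q_0=s^5q$. Let $A$ be the edge set of a maximum family of edge-disjoint cycles of length at most $g$ in $\mathcal G$. Each member lies in $\Gamma_q$ with probability at least $q^g$, so $|A|\le gq^{-g}\exp(g^{7/8})$. The graph $\mathcal G'=\mathcal G\setminus A$ has girth greater than $g$. We first show that $\pi_{\mathcal G'}(sq)\to0$ as $g\to\infty$, uniformly over graphs satisfying the hypothesis.

Let $\ell_k=2^kg$ for $k\ge0$. Let $F_k$ be the edge set of a maximum family of edge-disjoint cycles of length at most $4\ell_k$ in $\Gamma_q$. It meets every such cycle. By Markov's inequality, outside an event of probability at most $8/g$,
$$|F_k|\le\ell_k^2\exp\big((4\ell_k)^{7/8}\big)\quad\text{for all }k. \tag{7}$$

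We claim that a subgraph of $\Gamma_q$ with girth greater than $\ell_k$ has at most $(2|F_k|+1)^8$ cycles of length at most $2\ell_k$. Cut such a cycle $C$ into four arcs of at most $\ell_k/2$ edges. For each arc, record the two ends of the smallest subarc containing all its $F_k$-edges, or a blank if there are none. There are at most $(2|F_k|+1)^8$ records.

By the girth assumption, a path of at most $\ell_k/2$ edges is determined by its ends, so the record determines $C\cap F_k$. If two cycles have the same intersection with $F_k$, their symmetric difference is an even set of at most $4\ell_k$ edges that avoids $F_k$. It must be empty, which proves the claim.

Now start from $\Gamma_q\setminus A$ and, in round $k$, delete each edge independently with probability $\ell_k^{-1/10}$. If the girth exceeds $\ell_k$ before this round, it exceeds $\ell_{k+1}$ afterwards, except with probability at most
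$$(2|F_k|+1)^8\exp(-\ell_k^{9/10}).$$
Under (7), the sum of these bounds tends to $0$ as $g\to\infty$. So the edges surviving all rounds form a forest with probability tending to one. They are a percolation on $\mathcal G'$ with parameter $q\prod_k(1-\ell_k^{-1/10})$, which is at least $sq$ for large $g$. Thus $\pi_{\mathcal G'}(sq)\to0$.

For large $g$, Theorem 1 now gives $\Phi_{\mathcal G'}(q_0)\le1$, and Lemma 1 gives $\sum_\ell W^\ell_{ij}(q_0)\le1/(1-s)$ in $\mathcal G'$. A cycle with $r\ge1$ edges in $A$ is specified by $r$ oriented edges of $A$ and $r$ connecting paths in $\mathcal G'$, possibly trivial. Hence
$$\Phi_{\mathcal G}(q_0)\le1+\sum_{r=1}^{|A|}\Big(\frac{2|A|}{1-s}\Big)^r.\qquad∎$$

## B From disjoint cycles to small intersections

**Lemma 4.** *There is an absolute constant $L_0$ such that, if $L\ge L_0$ and $N_L\ge\exp(L^{7/8})$, some probability measure on cycles of length at most $L$ satisfies (6).*

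*Proof.* Following Talagrand [18], call a measure $\nu$ on cycles *spread* if $\nu\{C:S\subset C\}\le q^{|S|}$ for every non-empty edge set $S$. Let $m(\ell)$ be the largest mass of a spread measure on cycles of length at most $\ell$.

Choose, by a fixed rule, a maximum family of edge-disjoint cycles of length at most $L$ in $\Gamma_q$. The probability that $C$ belongs to this family defines a spread measure: at most one member contains $S$, and only if $S\subset\Gamma_q$. Thus $m(L)\ge N_L$.

**Choice of the scale.** Set
$$R=\sqrt L,\qquad w=e^{L^{1/3}},\qquad\delta=\frac1{4L^2w},\qquad\Lambda=\frac{2(L+1)^R}{\delta}.$$
Start from $\ell=L$. Replace $\ell$ by $\ell'=\ell/2+R$ as long as $\ell>3R$ and $m(\ell')>m(\ell)/\Lambda$. This stops after at most $\log_2L$ steps, so the final $\ell$ satisfies
$$m(\ell)\ge\exp\big(L^{7/8}-O(\sqrt L\log^2L)\big).$$
Let $\nu$ attain $m(\ell)$. We will find a restriction $\tilde\nu$ of $\nu$, with at least half its mass, such that every $C$ in its support satisfies
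$$U(C):=\sum_{C':\,C'\cap C\ne\emptyset}\tilde\nu(C')\,q^{-|C\cap C'|}w^{\eta(C,C')}\le\exp\big(O(L^{5/6})\big). \tag{8}$$
Normalizing $\tilde\nu$ then gives $\mathcal I(\mu)\le2\max_CU(C)/m(\ell)$, and (6) follows for large $L$.

If $\ell\le3R$, take $\tilde\nu=\nu$. Summing over the possible intersections $S\subset C$ gives $U(C)\le(2w)^{3R}$, which proves (8). From now on we assume instead that $\ell>3R$ and $m(\ell')\le m(\ell)/\Lambda$.

**A cover of the shorter cycles.** By linear programming duality, there are weights $f(S)\ge0$ on non-empty sets of at most $L$ edges such that
$$\sum_Sf(S)q^{|S|}=m(\ell'),\qquad\sum_{S\subset D}f(S)\ge1\quad\text{for every cycle $D$ with }|D|\le\ell'.$$
For a cycle $C$ and a possibly empty set $A\subset\mathcal E\setminus C$ with $|A|\le R$, put
$$f_C(A)=\sum_{S:\ S\setminus C=A,\ S\cap C\ne\emptyset}f(S),\qquad V(C)=\sum_Af_C(A)q^{|A|}.$$
Since $\nu$ is spread,
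$$\sum_C\nu(C)V(C)\le\sum_Sf(S)\sum_{A\subsetneq S,\ |A|\le R}q^{|A|}q^{|S\setminus A|}\le(L+1)^Rm(\ell')\le\frac{\delta\,m(\ell)}2 .$$
The restriction $\tilde\nu$ of $\nu$ to $\{V\le\delta\}$ therefore has at least half the mass.

**Short ears are rare.** Take $C$ and $C'$ in the support of $\tilde\nu$. Call an ear $\gamma\subset C'$ of $C$ *short* if $|\gamma|\le R$. Together with the shorter arc of $C$ between its ends, a short ear forms a cycle of length at most $\ell'$. Hence
$$1\le\sum_{S\subset\gamma}f(S)+\sum_{A\subset\gamma}f_C(A).$$
The first sum is at most $f_{C'}(\emptyset)\le V(C')\le1/2$. So $\sum_{A\subset\gamma}2f_C(A)\ge1$.

Multiply these inequalities over the short ears in $C'$, which are edge-disjoint. For non-empty $S\subset C$ and $k\ge0$, we obtain
$$\begin{aligned}
&\tilde\nu\{C':C'\cap C=S,\ C'\text{ contains exactly }k\text{ short ears of }C\}\\
&\qquad\le\sum_{A_1,\dots,A_k\text{ disjoint}}\ \prod_{r=1}^k2f_C(A_r)\ \ \nu\{C':S\cup A_1\cup\dots\cup A_k\subset C'\}\ \le\ q^{|S|}(2\delta)^k .
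\end{aligned}$$

At most $L/R=R$ ears in $C'$ are not short, so $\eta(C,C')\le k+R$. The set $S$ is then a union of at most $k+R$ arcs of $C$, which leaves at most $L^{2(k+R)}$ choices. Therefore
$$U(C)\le\sum_{k\ge0}(L^2w)^{k+R}(2\delta)^k=2(L^2w)^R,$$
which proves (8). ∎

*Proof of Proposition 1.* Choose $q_0\in(0,q)$ with $q_0c_*>1$, so that $\Phi_n(q_0)\to\infty$. By Lemma 3, for every large even $g$ and all large $n$, some $L\ge g$ satisfies $N_L>\exp(L^{7/8})$ in $\mathcal G_n$. The largest such $L$ therefore tends to infinity with $n$, and Lemma 4 applies. ∎
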